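# Short proofs of the Crisan–Ghil stabilization theorems for the forecast–assimilation process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crisan and Ghil showed that a wrongly initialized optimal filter stays within a bounded expected Wasserstein distance of the correct one, even if the signal is unstable and partially observed. They assume that the drift and observation function are linear up to bounded terms, that the filter covariances have bounded moments, and that a random linear flow attached to the filter decays exponentially in mean square. We give a short proof of this theorem by subtracting an Ornstein–Uhlenbeck process from the difference of the filter means. The proof needs fourth rather than eighth moments of the covariances, and it drops their further hypothesis on the inverse flow. We also obtain their convergence theorem for linear models with a stable Kalman flow from one explicit coupling.

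> Data assimilation can keep two estimates of an unstable system close when the corresponding free forecasts separate. A difficulty in proving this for nonlinear models is that the feedback depends on the same observations that inject the noise. The usual variation-of-constants formula then contains an anticipating stochastic integral. This paper removes the noise by a change of variable before that formula is applied, so that only an ordinary integral has to be estimated.

## I. Introduction and motivation

### A. Stabilization in the forecast–assimilation cycle

The forecast–assimilation (FA) process $\pi_t$ is the conditional law of a signal $X_t$, given noisy observations up to time $t$. The true initial law $\pi_0$ is rarely known. One therefore starts from a guess $\mu$ and assimilates the same data, which gives a second process $\pi_t^\mu$.

The main theorem of Crisan and Ghil [6, Theorem III.1] states that
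$$\sup_{t\ge0}\mathbb E\,W_2(\pi_t^\mu,\pi_t)<\infty ,$$
where $W_2$ is the quadratic Wasserstein distance. It applies when the drift and observation function are bounded perturbations of linear maps, under moment conditions on the filter covariances and on the flow generated by the feedback. A companion result [6, Theorem III.2] gives $W_2(\pi_t^\mu,\pi_t)\to0$ for linear models, under a stability condition on the Kalman flow and conditions on the density $d\mu/d\pi_0$.

We give short proofs of both theorems, under weaker hypotheses. No result of [6] is used.

### B. A rough sketch of the argument

The difference $\Delta$ of the two filter means solves a linear equation
$$d\Delta_t=(Q_t\Delta_t+b_t)\,dt+G_t\,dI_t, \tag{1}$$
with random coefficients and a Brownian motion $I$. The flow $\psi_{s,t}$ generated by $Q$ is assumed to decay in mean square. Duhamel's principle suggests estimating $\int_0^t\psi_{s,t}G_s\,dI_s$. This is not an Itô integral, because $\psi_{s,t}$ depends on observations made after time $s$.

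Crisan and Ghil describe this obstacle in the first remark after their proof, and mention Malliavin calculus as a possible remedy. Their own proof divides time into short blocks and factors the flow through its inverse on each block. It then combines term-by-term estimates with an induction over the blocks and a Grönwall argument inside them.

We instead feed the same noise into an equation with constant damping,
$$dZ_t=-Z_t\,dt+G_t\,dI_t .$$
The process $Z$ is an Itô integral with bounded moments, and $\Delta-Z$ solves an ordinary differential equation. Duhamel's principle now applies path by path on the whole half-line, and the Cauchy–Schwarz inequality finishes the proof.

Section II reviews earlier work and fixes the setting. The results are stated in Sec. III and discussed in Sec. IV. Complete proofs and an example are in the Appendix.

## II. Mathematical framework

### A. Prior results

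For the wider literature on filter stability with unstable signals, see van Handel [15] and [6, Sec. II.A]. We know of no proof of the nonlinear theorem other than the one in [6]. The work closest to our arguments falls into three groups.

- **Ornstein–Uhlenbeck transformations.** Subtracting such a process to obtain a random differential equation is a standard device in the theory of random dynamical systems; see Crauel and Flandoli [5]. Our contribution is to observe that it removes the obstacle in Sec. I.B and gives the time-uniform bound directly.

- **Linear equations with random drift.** Bishop and Del Moral [4] deduce uniform moment bounds from the decay of a random flow when the noise is independent of the coefficients. That independence fails in (1). For adapted drifts, Pronk and Veraar [14] avoid anticipating integrals by an integration by parts, which leads to their pathwise mild solutions. Formula (9) below is a damped, finite-dimensional variant of their representation.

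- **Linear filters with non-Gaussian initial laws.** These filters are mixtures of Gaussians; see Beneš and Karatzas [3] and Makowski [11]. Ocone and Pardoux [13] combine this structure with martingale convergence to prove stability, and [6] follows their method. We use the same two ideas, but a coupling replaces the explicit formulas. Nguyen and Park [12] have recently proved exponential stability in $W_2$, total variation and $\chi^p$-divergences by PDE methods. They assume detectability, nondegenerate signal noise and a tail condition on the initial laws.

### B. The present setting

The signal $X\in\mathbb R^d$ and the observation $Y\in\mathbb R^n$ satisfy
$$dX_t=f(X_t)\,dt+\sigma(X_t)\,dV_t,\qquad dY_t=h(X_t)\,dt+dW_t,\qquad Y_0=0 .$$
Here $V$ and $W$ are standard Brownian motions, and $X_0,V,W$ are independent. Throughout we assume the following.

**(A1)** The maps $f$ and $\sigma$ are globally Lipschitz, and
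$$f(x)=Fx+\tilde f(x),\qquad h(x)=Hx+\tilde h(x),$$
with constant matrices $F,H$ and bounded Borel functions $\tilde f,\tilde h$.

Let $\mathcal P_2$ be the set of laws on $\mathbb R^d$ with finite second moment. For $\nu\in\mathcal P_2$, let $\mathbb P^\nu=\int\mathbb P^x\,\nu(dx)$ be the law of the model with $X_0\sim\nu$. Put $\mathcal Y_t=\sigma(Y_s:s\le t)$ and $\mathcal Y_\infty=\sigma(Y_s:s\ge0)$. The FA process started from $\nu$ is
$$\pi_t^\nu=\mathbb P^\nu(X_t\in\cdot\mid\mathcal Y_t),$$
taken in its weakly right-continuous version [1, Ch. 2]. This is the process that [6, Appendix II.E] defines by the Kallianpur–Striebel formula. Its mean is $\hat\pi_t^\nu$, its covariance matrix is $P_t^\nu$, and its gain is
$$K_t^\nu=P_t^\nu H^\top+\int(x-\hat\pi_t^\nu)\,\tilde h(x)^\top\,\pi_t^\nu(dx). \tag{2}$$

The superscript is omitted when $\nu=\pi_0$, so $\mathbb P$ and $\mathbb E$ refer to the true model. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. A process $\xi$ is *bounded in $L^p$* if $\sup_{t\ge0}\|\xi_t\|_p<\infty$.

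We use two textbook facts, which also underlie the framework of [6].

**(F1)** For finite $T$, the law of $(Y_t)_{t\le T}$ under each $\mathbb P^\nu$ is equivalent to Wiener measure [10, Ch. 7]. Hence the measures $\mathbb P^\nu$ have the same null sets in $\mathcal Y_T$.

**(F2)** Under $\mathbb P^\nu$, the innovation $I_t^\nu=Y_t-\int_0^t\pi_s^\nu(h)\,ds$ is a $(\mathcal Y_t)$-Brownian motion, and
$$d\hat\pi_t^\nu=\pi_t^\nu(f)\,dt+K_t^\nu\big(dY_t-\pi_t^\nu(h)\,dt\big). \tag{3}$$

Equation (3) is the filtering equation for the coordinates of $X$; see [7] and [10, Theorem 8.1]. Its square-integrability conditions hold because $\nu\in\mathcal P_2$ and the coefficients grow at most linearly. By (F1), equation (3) also holds under $\mathbb P$, for every $\nu\in\mathcal P_2$.

## III. Main results

Put $Q_t=F-K_t^\mu H$, and define its flow by $\partial_t\psi_{s,t}=Q_t\psi_{s,t}$ and $\psi_{s,s}=\mathrm{Id}$.

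**Theorem 1.** *Let $\pi_0,\mu\in\mathcal P_2$. Assume (A1) and the following:*

**(A2)** *The covariances $P^\mu$ and $P$ are bounded in $L^4$.*

**(A3)** *There are $M,c>0$ such that $\|\psi_{s,t}\|_2\le Me^{-c(t-s)}$ for all $0\le s\le t$.*

*Then*
$$\sup_{t\ge0}\mathbb E\,W_2(\pi_t^\mu,\pi_t)<\infty .$$

The proof is in Appendix B. By (A2), it suffices to bound the difference of the means, and this is done as sketched in Sec. I.B.

For the second theorem, call the model *linear* if $\tilde f$, $\tilde h$ and $\sigma$ are constant. Define the deterministic matrices $\Sigma_t$ and $\Phi_t$ by
$$
\begin{aligned}
\dot\Sigma_t&=\sigma\sigma^\top+F\Sigma_t+\Sigma_tF^\top-\Sigma_tH^\top H\Sigma_t, &\quad \Sigma_0&=0,\\
\dot\Phi_t&=(F-\Sigma_tH^\top H)\,\Phi_t, & \Phi_0&=\mathrm{Id}.
\end{aligned} \tag{4}
$$
We call $\Phi$ the Kalman flow.

**Theorem 2.** *Let $\pi_0,\mu\in\mathcal P_2$. Assume that the model is linear and that $\Phi_t\to0$.*

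*(a) Suppose that $\mu$ has a density $\theta$ with respect to $\pi_0$, and let $\Upsilon=\lim_{t\to\infty}\mathbb E[\theta(X_0)\mid\mathcal Y_t]$. Then $W_2(\pi_t^\mu,\pi_t)\to0$, $\mathbb P$-almost surely on $\{\Upsilon>0\}$.*

*(b) Even without a density, $e^{at}\,W_2(\pi_t^\mu,\pi_t)\to0$ $\mathbb P$-almost surely, for some $a>0$ depending only on $F,H,\sigma$.*

The proof is in Appendix C. Given the observations, the law of $X_t-\Phi_tX_0$ does not depend on the initial law. Every FA process is therefore coupled to one common Gaussian, with displacement $\Phi_tX_0$.

**Remark 1.** Theorem 1 contains [6, Theorem III.1], and Theorem 2(a) contains [6, Theorem III.2]. The hypotheses are compared in the Appendix. Part (b) is a supplement that also uses classical Riccati theory. It allows degenerate signal noise; for nondegenerate noise, exponential convergence in $W_2$ was obtained in [12].

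**Remark 2.** The induction in [6] uses a one-block estimate of the form $\mathbb E|\psi_{s,t}\Delta_s|\le e^{-c(t-s)}\mathbb E|\Delta_s|$. Since $\psi_{s,t}$ and $\Delta_s$ are in general dependent, that step calls for decay of the flow conditionally on $\mathcal Y_s$. Our proof needs only unconditional decay, which is the hypothesis stated in [6].

## IV. Conclusions and further work

### A. Summary

1. Under (A1)–(A3), the uniform bound follows from one change of variable, one martingale moment inequality and one application of Duhamel's principle. No time blocks, inverse flow, Grönwall argument or induction are needed.
2. For linear models with $\Phi_t\to0$, the convergence theorem of [6] follows from the Kalman–Bucy theorem, a coupling and Doob's inequality. These replace a Girsanov transformation, an augmented Kalman filter, and three separate convergence proofs for means, covariances and test functions.

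### B. Discussion

As in [6], conditions (A2) and (A3) concern the filter itself. We do not give general criteria for them in terms of $f,h,\sigma$, although Appendix D verifies them in one nonlinear model. Condition (A1) excludes the quadratic drifts of Lorenz-type models.

Crisan and Ghil ask for the optimal moment conditions in their theorem. Theorem 1 shows that the inverse flow needs no condition and that four moments of the covariances suffice. We do not claim that four is optimal.

## Appendix. Definitions and proofs

### A. The Wasserstein distance

For $\alpha,\beta\in\mathcal P_2$, the number $W_2(\alpha,\beta)^2$ is the infimum of $\mathbb E|\xi-\eta|^2$ over all couplings $\xi\sim\alpha$, $\eta\sim\beta$. The function $W_2$ is a metric, and it is lower semicontinuous under weak convergence [16, Ch. 6].

Let $\hat\alpha,\hat\beta$ be the means and $P_\alpha,P_\beta$ the covariances. The triangle inequality through the point masses at $\hat\alpha$ and $\hat\beta$ gives
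$$W_2(\alpha,\beta)\le(\operatorname{tr}P_\alpha)^{1/2}+|\hat\alpha-\hat\beta|+(\operatorname{tr}P_\beta)^{1/2}. \tag{5}$$

### B. Assumptions and proof of Theorem 1

Besides (A1), the hypotheses of [6, Appendix II.B] are those in the middle column below. By (2), the matrix called $Q^\mu$ there is our $Q$. These hypotheses therefore imply ours.

| Quantity | Assumed in [6] | Assumed here |
|---|---|---|
| Covariances $P^\mu,P$ | bounded in $L^8$ | bounded in $L^4$ |
| Flow $\psi$ | (A3) with $M=1$ | (A3) with any $M$ |
| Inverse flow $\psi^{-1}$ | integrated fourth moments bounded uniformly over time blocks | nothing |

*Step 1: the equation for the means.* Let $\Delta=\hat\pi^\mu-\hat\pi$. Write (3) for $\mu$ and for $\pi_0$, substitute $dY_t=dI_t+\pi_t(h)\,dt$, and subtract:
$$d\Delta_t=\big[(\pi_t^\mu-\pi_t)(f)-K_t^\mu(\pi_t^\mu-\pi_t)(h)\big]dt+(K_t^\mu-K_t)\,dI_t .$$
By (A1), this is equation (1) with
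$$b_t=(\pi_t^\mu-\pi_t)(\tilde f)-K_t^\mu(\pi_t^\mu-\pi_t)(\tilde h),\qquad G_t=K_t^\mu-K_t . \tag{6}$$
From (2) and (6),
$$|K_t^\nu|\le|H|\,|P_t^\nu|+\|\tilde h\|_\infty(\operatorname{tr}P_t^\nu)^{1/2},\qquad |b_t|\le2\|\tilde f\|_\infty+2\|\tilde h\|_\infty|K_t^\mu| .$$
So (A2) implies that $Q$, $b$ and $G$ are bounded in $L^4$.

*Step 2: removing the noise.* Put
$$Z_t=\int_0^te^{-(t-s)}G_s\,dI_s,\qquad\text{so that}\qquad dZ_t=-Z_t\,dt+G_t\,dI_t .$$
For fixed $t$, the Burkholder–Davis–Gundy inequality [8, Sec. 3.3] and Minkowski's inequality give
$$\|Z_t\|_4^2\le C\Big\|\int_0^te^{-2(t-s)}|G_s|^2\,ds\Big\|_2\le\frac C2\,\sup_{s\ge0}\|G_s\|_4^2, \tag{7}$$
with $C$ independent of $t$. Thus $Z$ is bounded in $L^4$.

The stochastic integrals cancel in $U=\Delta-Z$. Hence $U$ is absolutely continuous, $U_0=\Delta_0$, and
$$\dot U_t=Q_tU_t+r_t,\qquad r_t=b_t+Z_t+Q_tZ_t . \tag{8}$$
Since $\|Q_tZ_t\|_2\le\|Q_t\|_4\|Z_t\|_4$, the process $r$ is bounded in $L^2$.

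*Step 3: Duhamel's principle.* By Fubini's theorem, $Q$ and $r$ are almost surely locally integrable in time. We may therefore solve (8) path by path:
$$\Delta_t=Z_t+\psi_{0,t}\Delta_0+\int_0^t\psi_{s,t}\,r_s\,ds . \tag{9}$$
The vector $\Delta_0$ is deterministic. By the Cauchy–Schwarz inequality and (A3),
$$
\begin{aligned}
\mathbb E|\Delta_t|&\le\|Z_t\|_4+M|\Delta_0|+\int_0^t\|\psi_{s,t}\|_2\,\|r_s\|_2\,ds\\
&\le\sup_{s\ge0}\|Z_s\|_4+M|\Delta_0|+\frac Mc\,\sup_{s\ge0}\|r_s\|_2 .
\end{aligned}
$$
This bound is finite and independent of $t$. Together with (5) and (A2), it proves Theorem 1. ∎

### C. Assumptions and proof of Theorem 2

In [6, Appendix II.C], the matrices $\Sigma_t$ and $\Phi_t$ are called $P_t^0$ and $S_t^\circ$. The asymptotic stability of $F-\Sigma_tH^\top H$ assumed there is our condition $\Phi_t\to0$. The density $\theta$ and the restriction to observation paths with $\Upsilon>0$ are as in part (a). We do not need to assume the remaining conditions of [6], which concern the algebraic Riccati equation and the limits of conditional moments.

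We use the Kalman–Bucy theorem for a deterministic initial state [10, Ch. 10]. It states that, under $\mathbb P^x$, the law of $X_t$ given $\mathcal Y_t$ is $N(m_t^x,\Sigma_t)$, where
$$dm_t^x=(Fm_t^x+\tilde f)\,dt+\Sigma_tH^\top\big(dY_t-(Hm_t^x+\tilde h)\,dt\big),\qquad m_0^x=x. \tag{10}$$
The gain in (10) is smooth and deterministic, so $m^x$ is defined for every continuous path $Y$. Write $m=m^0$. By linearity, $m_t^x=m_t+\Phi_tx$.

*The coupling.* Under $\mathbb P^x$, the vector $X_t-\Phi_tX_0-m_t$ is independent of $\mathcal Y_t$ and has law $N(0,\Sigma_t)$. This law does not depend on $x$. Integrating against $\nu(dx)$ shows that both properties persist under $\mathbb P^\nu$.

Given $\mathcal Y_t$, the pair $(X_t,\;X_t-\Phi_tX_0)$ is therefore a coupling of $\pi_t^\nu$ and $N(m_t,\Sigma_t)$. It follows that
$$W_2\big(\pi_t^\nu,N(m_t,\Sigma_t)\big)^2\le|\Phi_t|^2\;\mathbb E^\nu\big[|X_0|^2\,\big|\,\mathcal Y_t\big]. \tag{11}$$
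This holds $\mathbb P^\nu$-almost surely, and hence $\mathbb P$-almost surely by (F1).

Define the $\mathcal Y_\infty$-measurable variable
$$\zeta_\nu=\sup_{t\in\mathbb Q_+}\mathbb E^\nu\big[|X_0|^2\,\big|\,\mathcal Y_t\big]^{1/2}.$$
By Doob's maximal inequality, $\zeta_\nu$ is finite $\mathbb P^\nu$-almost surely. Applying (11) to $\mu$ and to $\pi_0$ gives, $\mathbb P$-almost surely,
$$W_2(\pi_t^\mu,\pi_t)\le|\Phi_t|\,(\zeta_\mu+\zeta_{\pi_0}) \tag{12}$$
for all rational $t\ge0$. Right-continuity of the filters and lower semicontinuity of $W_2$ extend (12) to all $t\ge0$.

*Proof of (a).* We have $d\mathbb P^\mu=\theta(X_0)\,d\mathbb P$ and $\Upsilon=\mathbb E[\theta(X_0)\mid\mathcal Y_\infty]$. Hence
$$\mathbb E\big[\Upsilon\,\mathbf 1_{\{\zeta_\mu=\infty\}}\big]=\mathbb P^\mu(\zeta_\mu=\infty)=0 .$$
So $\zeta_\mu$ is finite $\mathbb P$-almost surely on $\{\Upsilon>0\}$, and (12) proves (a). ∎

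*Proof of (b).* By (12), it suffices to show that $\Phi_t$ decays exponentially and that $\zeta_\mu$ is finite $\mathbb P$-almost surely.

For the decay, we first check the eigenvector criteria for detectability and stabilizability. Let $v,w$ be nonzero complex vectors.

- If $Fv=\lambda v$ and $Hv=0$, then $\Phi_tv=e^{\lambda t}v$, so $\operatorname{Re}\lambda<0$. Thus $(F,H)$ is detectable.
- If $F^\top w=\lambda w$ and $\sigma^\top w=0$, then by (4) the vector $y_t=\Sigma_tw$ solves $\dot y_t=(F+\lambda\,\mathrm{Id}-\Sigma_tH^\top H)y_t$ with $y_0=0$. Hence $\Sigma_tw=0$ and $w^\top\Phi_t=e^{\lambda t}w^\top$, so $\operatorname{Re}\lambda<0$. Thus $(F,\sigma)$ is stabilizable.

Under these two conditions, the classical Riccati theorem [9, Theorem 3.7, in dual form] states that $\Sigma_t$ has a limit $\Sigma_\infty$ and that all eigenvalues of $F-\Sigma_\infty H^\top H$ have negative real part. The generator of $\Phi$ converges to this stable matrix, so $\Phi_t$ decays exponentially by Grönwall's inequality.

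For the finiteness of $\zeta_\mu$, let $J_t=Y_t-\int_0^t(Hm_s+\tilde h)\,ds$. By (10),
$$dm_t=(Fm_t+\tilde f)\,dt+\Sigma_tH^\top dJ_t .$$
Thus $m$, and then $Y$, can be recovered from $J$, so $J$ generates $\mathcal Y_\infty$.

Under $\mathbb P^x$, the process $J_t-\int_0^tH\Phi_sx\,ds$ is the innovation, and hence a Brownian motion. Since $\int_0^\infty|H\Phi_sx|^2\,ds<\infty$, the Cameron–Martin theorem shows that the law of $J$ on $[0,\infty)$ is equivalent to Wiener measure. This holds under every $\mathbb P^x$, and so under every mixture $\mathbb P^\nu$. Therefore $\mathbb P$ and $\mathbb P^\mu$ are equivalent on $\mathcal Y_\infty$, and $\mathbb P(\zeta_\mu=\infty)=0$. ∎

### D. A simple example

The explicitly solvable model of Beneš [2] satisfies (A1)–(A3) with a random flow, while its free forecasts diverge. Take
$$dX_t=\tanh(X_t)\,dt+dV_t,\qquad dY_t=X_t\,dt+dW_t ,$$
so that $F=0$, $H=1$ and $\tilde h=0$.

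Let $B(z,v)$ be the probability law proportional to $\cosh(x)\,N(z,v)(dx)$. It is the mixture of $N(z\pm v,v)$ with weights proportional to $e^{\pm z}$. Its mean is therefore $z+v\tanh z$, and its variance is $v+v^2\operatorname{sech}^2z$.

Since $\tanh'+\tanh^2=1$, the Girsanov density of the signal on $[0,t]$ relative to Brownian motion is $e^{-t/2}\cosh X_t/\cosh X_0$. The model started from $B(z,1)$ is thus the driftless model started from $N(z,1)$, reweighted by a constant multiple of $\cosh X_t$. Its free forecast is $B(z,1+t)$. Its FA process is $B(z_t,1)$, where $dz_t=dY_t-z_t\,dt$ and $z_0=z$.

Now take $\mu=B(z,1)$ and $\pi_0=B(z',1)$ with $z\ne z'$. The means of the free forecasts differ by
$$z-z'+(1+t)(\tanh z-\tanh z'),$$
so their $W_2$ distance tends to infinity. Both FA processes, however, have variance in $[1,2]$. Moreover $Q_t=-1-\operatorname{sech}^2z_t$, which gives $0<\psi_{s,t}\le e^{-(t-s)}$. Conditions (A2) and (A3) hold, and Theorem 1 applies.

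## References

1. A. Bain and D. Crisan, *Fundamentals of Stochastic Filtering*, Springer, 2009.
2. V. E. Beneš, Exact finite-dimensional filters for certain diffusions with nonlinear drift, *Stochastics* 5 (1981), 65–92.
3. V. E. Beneš and I. Karatzas, Estimation and control for linear, partially observable systems with non-Gaussian initial distribution, *Stochastic Process. Appl.* 14 (1983), 233–248.
4. A. N. Bishop and P. Del Moral, Stability properties of systems of linear stochastic differential equations with random coefficients, *SIAM J. Control Optim.* 57 (2019); arXiv:1804.09349.
5. H. Crauel and F. Flandoli, Attractors for random dynamical systems, *Probab. Theory Related Fields* 100 (1994), 365–393.
6. D. Crisan and M. Ghil, Asymptotic behavior of the forecast–assimilation process with unstable dynamics, *Chaos* 33 (2023); arXiv:2202.02862. Numbering refers to the arXiv version.
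7. M. Fujisaki, G. Kallianpur and H. Kunita, Stochastic differential equations for the non linear filtering problem, *Osaka J. Math.* 9 (1972), 19–40.
8. I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, Springer, 1988.
9. H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*, Wiley, 1972.
10. R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I: General Theory*, 2nd ed., Springer, 2001.
11. A. M. Makowski, Filtering formulae for partially observed linear systems with non-Gaussian initial conditions, *Stochastics* 16 (1986), 1–24.
12. M. V. H. Nguyen and S. Park, A PDE approach to quantitative asymptotic stability of the optimal filter in the linear detectable setting, arXiv:2610.02850 (2026).
13. D. Ocone and E. Pardoux, Asymptotic stability of the optimal filter with respect to its initial condition, *SIAM J. Control Optim.* 34 (1996), 226–243.
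14. M. Pronk and M. Veraar, A new approach to stochastic evolution equations with adapted drift, *J. Differential Equations* 256 (2014); arXiv:1312.0889.
15. R. van Handel, Uniform observability of hidden Markov models and filter stability for unstable signals, *Ann. Appl. Probab.* 19 (2009); arXiv:0804.2885.
16. C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
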